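\documentclass[10pt,reqno]{amsart}
\usepackage[a4paper,top=3cm,bottom=3cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage{hyperref}

\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\Cl}{\mathscr C_{\kappa,M}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}

\begin{document}

\title{The Turnpike Property in Planar Media and the High-Contrast Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how the uniform turnpike property deteriorates as the contrast of a medium grows. We consider parabolic equations without drift in a bounded planar Lipschitz domain, with a measurable conductivity $1\le a\le\kappa$ and a potential $|p|\le M$, where $M\ge2$. First, we prove that the turnpike property holds uniformly in this class with rate $\exp(-CM\sqrt\kappa)$. If the control region is not dense, $M$ and $\kappa$ are large, and $\kappa\ge\log^2M$, this rate is optimal up to the value of $C$, even among smooth conductivities and constant potentials.

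Next, for a control region that is not dense and large $\kappa$, we show that the cost of null controls in time $T\le c\sqrt\kappa$ can exceed $\exp\big((c\sqrt\kappa/T)^{c\sqrt\kappa}\big)$, with no potential at all. Thus the turnpike constants are exponential in $\sqrt\kappa$, while the worst controllability cost is at least doubly exponential. We also obtain a single measurable conductivity for which the classical bound $e^{C/T}$ on this cost fails.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

An optimal control problem on a long time interval has the turnpike property when its solution stays exponentially close to the steady optimum, except near the two ends of the interval. For linear parabolic equations this was established by Porretta and Zuazua \cite{PZ}; see \cite{GZ} for a survey. For one fixed equation, the property is governed by stabilizability and detectability \cite{TZZ,GL}.

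Hern\'andez and Zuazua \cite{HZ} made the turnpike estimate uniform over families of coefficients, by deducing it from uniform null controllability. Their results cover conductivities bounded in $W^{1,\infty}$ in any dimension, through \cite{FI}, and conductivities bounded in $L^\infty$ in one dimension, through \cite{AE}. The recent homogenization results of \cite{BT} for norm and time optimal controls are one-dimensional as well. In these works the ellipticity bounds are fixed.

We ask how far the $L^\infty$ result of \cite{HZ} can be carried in the plane, and what is lost by passing through null controllability. Both questions have a quantitative answer in the singular limit where the contrast $\kappa$ of the medium tends to infinity. For a fixed, large bound on the potential and a control region that is not dense, the best uniform turnpike rate is of order $1/\kappa$ on an interval. In the plane it is exponentially small in $\sqrt\kappa$, and the uniform controllability cost is at least doubly exponential in $\sqrt\kappa$.

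\subsection{Problem formulation}
Let $\Omega\subset\R^2$ be a bounded Lipschitz domain and $\omega\subset\Omega$ a nonempty open set. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of the real space $L^2(\Omega)$. For $\kappa\ge1$ and $M\ge2$, set
\[
\Cl=\{(a,p)\in L^\infty(\Omega)^2:\ 1\le a\le\kappa,\ |p|\le M\ \text{ a.e.}\}.
\]
Let $\A=-\diver(a\nabla\,\cdot\,)+p$, with Dirichlet boundary conditions. This is the operator of \cite{HZ} with zero drift. Given $y_0,y_d\in L^2(\Omega)$, let $(y,f)$ be the optimal pair of
\begin{equation}\label{evol}
\min\Big\{\frac12\int_0^T\big(\|f(t)\|^2+\|y(t)-y_d\|^2\big)dt:\quad y_t+\A y=\chi_\omega f,\quad y(0)=y_0\Big\},
\end{equation}
and let $(\overline y,\overline f)$ be the optimal pair of
\begin{equation}\label{stat}
\min\Big\{\frac12\big(\|\overline f\|^2+\|\overline y-y_d\|^2\big):\quad \A\overline y=\chi_\omega\overline f\Big\}.
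\end{equation}
The last minimum is taken over pairs, so $\A$ need not be invertible. We say that $(a,p)$ has the \emph{turnpike property with constant $K$ and rate $\mu>0$} if
\begin{equation}\label{TP}
\|y(t)-\overline y\|+\|f(t)-\overline f\|\le K\big(\|y_0\|+\|y_d\|\big)\big(e^{-\mu t}+e^{-\mu(T-t)}\big)
\end{equation}
for all $T\ge1$, $t\in(0,T)$ and $y_0,y_d\in L^2(\Omega)$.

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\Omega$ and $\omega$. A constant $C_M$ may also depend on $M$. None of them depends on $\kappa$.

\begin{theorem}[Uniform turnpike property in the plane]\label{thm_upper}
For all $\kappa\ge1$ and $M\ge2$, every $(a,p)\in\Cl$ satisfies \eqref{TP} with
\[
\mu=e^{-CM\sqrt\kappa},\qquad K=C_M\,e^{CM^2\sqrt\kappa}.
\]
\end{theorem}

The next result limits any improvement. It uses only smooth conductivities, constant potentials and invertible operators.

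\begin{theorem}[Lower bound for the turnpike constants]\label{thm_lower}
Assume that $\omega$ is not dense in $\Omega$. There are an absolute constant $C_0$ and constants $c,M_0,\kappa_0$, depending on $\Omega$ and $\omega$, with the following property. Let $M\ge M_0$ and $\kappa\ge\kappa_0$. Suppose that \eqref{TP} holds, with the same $K$ and $\mu$, for all $(a,p)\in\Cl$ such that $a$ is smooth, $p$ is constant and $\operatorname{Ker}\A=\{0\}$. Then
\[
\min\{K,\,1/\mu\}\ge\exp\big(c\sqrt\kappa\,M^{1-C_0/\sqrt\kappa}\big).
\]
\end{theorem}

When $\kappa\ge\log^2M$, the two bounds on $\log(1/\mu)$ agree up to a constant factor, in both parameters. For fixed $M\ge M_0$, the two bounds on $\log K$ also have the same order in $\kappa$.

Now take $p=0$. Let $\mathcal C(a,T)\in[0,\infty]$ be the controllability cost, that is, the infimum of the numbers $\Gamma$ such that every $y_0$ can be driven to zero in time $T$ by a control of $L^2$ norm at most $\Gamma\|y_0\|$.

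\begin{theorem}[Lower bound for the controllability cost]\label{thm_cost}
Assume that $\omega$ is not dense in $\Omega$. There are constants $c,\kappa_0$, depending on $\Omega$ and $\omega$, such that the following holds for $\kappa\ge\kappa_0$.
\begin{enumerate}
\item For each $T\in(0,c\sqrt\kappa]$ there is a smooth $a$, with $1\le a\le\kappa$, such that
\[
\mathcal C(a,T)\ge\exp\Big(\big(c\sqrt\kappa/T\big)^{c\sqrt\kappa}\Big).
\]
\item There is a measurable $a$, with $1\le a\le\kappa$, such that $\mathcal C(a,T)\ge\exp\big(T^{-c\sqrt\kappa}\big)$ for all small $T>0$.
\end{enumerate}
\end{theorem}

The argument of \cite{HZ} produces a rate that is a negative power of the uniform controllability cost in time one. By the first statement, that route cannot reach Theorem \ref{thm_upper}. The second statement should be compared with the small-time bound $e^{C/T}$, valid for Lipschitz conductivities in smooth domains \cite{FI} and for measurable ones on an interval \cite{AE,BT}. In the plane, no bound $\exp(C_aT^{-\beta})$ holds for all bounded, uniformly positive conductivities with $\beta$ independent of the contrast.

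The three theorems rest on quantitative unique continuation. Qualitative unique continuation for measurable coefficients in the plane is known \cite{Al}, and \cite{DW} gives quantitative versions under sign or smallness conditions on the lower order terms. For $a=1$ and real potentials, Logunov, Malinnikova, Nadirashvili and Nazarov \cite{LMNN} obtained the order $\sqrt{M\log M}$, which Kukavica and Xu \cite{KX} showed to be sharp; drifts are treated in \cite{LS}. We know of no earlier sharp estimate in terms of the contrast, and of no earlier bound like Theorem \ref{thm_cost}.

Several ideas in our proofs come from other works. Dividing by a positive solution is used in \cite{KSW}, and perforating the domain so that such a solution exists is the idea of \cite{LMNN}. Here we cut along arcs of level sets instead of removing discs, and we place the cuts by the subdivision scheme of Birman and Solomyak \cite{BS}. The quotient then defines a flat surface of controlled genus. On this surface we use the length--area method from the theory of multivalent functions \cite{Ha}. The examples combine radial stretchings \cite{AIM}, resonant inclusions of low conductivity as in high-contrast homogenization \cite{Zh}, and the approximation of matrices by scalar coefficients \cite{MS}.

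\subsection{Outline}
Section \ref{sec_prel} collects elliptic tools and relates \eqref{TP} to a stationary inequality. Section \ref{sec_cons} draws consequences and treats the interval. Theorem \ref{thm_upper} is proved in Section \ref{sec_upper}. Section \ref{sec_ex} constructs the examples behind Theorems \ref{thm_lower} and \ref{thm_cost}. Section \ref{sec_open} lists what remains undecided, and the appendix contains two deferred proofs.

\section{Preliminaries}\label{sec_prel}

Let $V\subset\R^2$ be bounded and open, and let $a\in L^\infty(V)$ satisfy $a\ge1$. If $v\in H^1(V)\cap C(\overline V)$ and $-\diver(a\nabla v)\le g$ with $g\in L^2(V)$, Stampacchia's maximum principle \cite{St} gives
\begin{equation}\label{stamp}
\max_{\overline V}v\le\max_{\partial V}v+C_S|V|^{1/2}\|g\|_{L^2(V)}.
\end{equation}
The constant $C_S$ is absolute, because the truncation proof uses only the lower bound on $a$.

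Suppose in addition that $\R^2\setminus V$ has finitely many components, none of them a point. Then every $v\in H^1_0(V)$ with $\diver(a\nabla v)\in L^2(V)$ is continuous on $\overline V$ and vanishes on $\partial V$. This follows from De Giorgi's theorem and Wiener's criterion \cite[Chapter 8]{GT}.

Recall that uniformly elliptic coefficients $A_n$ \emph{$H$-converge} to $A$ in $V$ if, for each right-hand side in $H^{-1}(V)$, the Dirichlet solutions converge weakly in $H^1_0(V)$ and their fluxes converge weakly in $L^2$. We need the following form of the theorem of Marino and Spagnolo \cite{MS}. The constants are checked in Appendix \ref{app_MS}.

\begin{lemma}[Scalar approximation]\label{lem_MS}
Let $A$ be a measurable symmetric matrix field on a square, with $2I\le A\le(\kappa/2)I$. Then $A$ is the $H$-limit of scalar coefficients $a_n\in C^\infty(\R^2)$ with $1\le a_n\le\kappa$.
\end{lemma}

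\subsection{The turnpike property and a Hautus inequality}
Define
\[
\sigma(a,p)=\inf\big\{(\|\A u\|^2+\|\chi_\omega u\|^2)^{1/2}:\ u\in D(\A),\ \|u\|=1\big\}.
\]
The next lemma is a quantitative form of the known link between stabilizability and the turnpike property \cite{TZZ,GL}. It is proved in Appendix \ref{app_TP}, and it also holds when $\Omega$ is an interval.

\begin{lemma}\label{lem_TP}
Let $(a,p)\in\Cl$ and $\Theta\ge1$. Assume that
\begin{equation}\label{hautus}
\|u\|\le\Theta\big(\|(\A-\lambda)u\|+\|\chi_\omega u\|\big)\qquad\text{for all }u\in D(\A),\ \lambda\in[-M,1].
\end{equation}
\begin{enumerate}
\item Estimate \eqref{TP} holds with $\mu=1/(2\Theta)$ and $K=C_M\Theta^{CM}$.
\item If \eqref{TP} holds with some $K$ and $\mu$, then $\mu\le\sigma(a,p)$.
\end{enumerate}
\end{lemma}

\section{Some consequences of the main results}\label{sec_cons}

Let $\mu_*(\kappa,M)$ be the supremum of the rates $\mu$ for which \eqref{TP} holds throughout $\Cl$ with a common constant $K$.

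\subsection{The optimal rate in the plane}
If $\kappa\ge\log^2M$, then $M^{-C_0/\sqrt\kappa}\ge e^{-C_0}$. Theorems \ref{thm_upper} and \ref{thm_lower} therefore give the following statement.

\begin{corollary}[Sharp rate at high contrast]
Assume that $\omega$ is not dense in $\Omega$. For $M\ge M_0$ and $\kappa\ge\max\{\kappa_0,\log^2M\}$,
\[
e^{-CM\sqrt\kappa}\le\mu_*(\kappa,M)\le e^{-cM\sqrt\kappa}.
\]
\end{corollary}

\subsection{Comparison with one space dimension}
The exponential loss does not occur in the setting of \cite[Theorem 1.2]{HZ}.

\begin{proposition}[Sharp rate on an interval]
Let $\Omega=(0,1)$, let $I\subset\Omega\setminus\omega$ be an open interval, and fix $M\ge\pi^2/|I|^2$. Then $(C_M\kappa)^{-1}\le\mu_*(\kappa,M)\le M/\kappa$ for all $\kappa\ge1$.
\end{proposition}

\begin{proof}
Let $\lambda\in[-M,1]$, $g=(\A-\lambda)u$ and $\|g\|+\|\chi_\omega u\|\le1$. The flux $j=au'$ satisfies
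\[
u'=j/a,\qquad j'=(p-\lambda)u-g.
\]
In an interval contained in $\omega$, choose $x_1,x_2$ with $x_2-x_1\ge c$ and $|u(x_i)|\le C$. Since $u(x_2)-u(x_1)=\int_{x_1}^{x_2}j/a$, we have $|j|\le C\kappa$ at some point of $[x_1,x_2]$. The second equation then gives $|j(x_1)|\le C_M\kappa$. The coefficients of the system are bounded by $2M$, so Gronwall's lemma yields \eqref{hautus} with $\Theta=C_M\kappa$. Lemma \ref{lem_TP}(1) gives the lower bound.

For the upper bound, take $a=1$ in $I$ and $a=\kappa$ elsewhere. The first eigenvalue $\lambda$ of $-(a\,\cdot')'$ is at most $\pi^2/|I|^2\le M$. Let $u$ be a normalized first eigenfunction. Its flux vanishes somewhere, so $|au'|\le\lambda$. Integrating from the endpoints gives $|u|\le\lambda/\kappa$ outside $I$. Hence $\sigma(a,-\lambda)\le M/\kappa$, and Lemma \ref{lem_TP}(2) applies.
\end{proof}

\section{Proof of the uniform turnpike property in the plane}\label{sec_upper}

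The main estimate is stationary.

\begin{proposition}\label{prop_UC}
For $(a,p)\in\Cl$ and $u\in D(\A)$,
\[
\|u\|\le e^{CM\sqrt\kappa}\big(\|\A u\|+\|\chi_\omega u\|\big).
\]
\end{proposition}

We need two lemmas. The first attaches an amplitude $d$ to a solution that is constant on each boundary component.

\begin{lemma}\label{lem_flat}
Let $O\subset\R^2$ be a bounded domain whose complement has $J<\infty$ components, none of them a point. Let $\gamma>0$ with $\gamma,1/\gamma\in L^\infty(O)$. Suppose that $h\in H^1(O)\cap C(\overline O)$ solves $\diver(\gamma\nabla h)=0$ and is constant on each component of $\partial O$. Then, for every $x_0\in O$, there is a bounded continuous function $d\in H^1(O)$ with $d(x_0)=0$ and
\begin{equation}\label{flat}
|h-h(x_0)|\le d,\qquad|\nabla d|\le\max\{1,\gamma\}|\nabla h|,\qquad\int_{\{d<r\}}\gamma|\nabla h|^2\le4\pi Jr^2\quad\text{for all }r>0.
\end{equation}
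\end{lemma}

\begin{proof}
If $h$ is constant, take $d=0$. Otherwise $J\ge2$. Locally there is a stream function $h^*$ with $\nabla h^*=\gamma(-\partial_2h,\partial_1h)$. The map $F=h+ih^*$ satisfies
\[
|DF|=\max\{1,\gamma\}|\nabla h|,\qquad\det DF=\gamma|\nabla h|^2,
\]
so it is quasiregular. Its Beltrami coefficient depends only on $\gamma$ and $\nabla h$, and is therefore globally defined. Set it equal to zero where $\nabla h=0$ and outside $O$. By the measurable Riemann mapping theorem and the Stoilow factorization \cite[Chapter 5]{AIM}, there is a quasiconformal map $g$ such that each local function $F\circ g^{-1}$ is holomorphic. After composing $g$ with a conformal map, we may assume by Koebe's theorem that $g(O)$ is a bounded domain whose boundary consists of $J$ disjoint circles.

The harmonic function $h\circ g^{-1}$ tends to a constant on each circle. By Schwarz reflection, the single-valued differential of $F\circ g^{-1}$ extends to a nonzero holomorphic one-form on the double $\Sigma$ of $g(O)$. The surface $\Sigma$ has genus $J-1$, so this form has $2J-4$ zeros, counted with multiplicity. Its modulus is a flat metric on $\Sigma$, with a cone of angle $2\pi(k+1)$ at each zero of order $k$. Let $d(x)$ be the distance from $g(x_0)$ to $g(x)$ in this metric.

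The even extension of $h\circ g^{-1}$ to $\Sigma$ is $1$-Lipschitz, which gives the first inequality. The chain rule gives $|\nabla d|\le|DF|$, which is the second one.

The integral in \eqref{flat} is at most the area of the ball of radius $r$ about $g(x_0)$ in $\Sigma$. A shortest path in $\Sigma$ consists of straight segments whose interior vertices are zeros. Hence each point of the ball is the end of a straight segment, of length less than $r$, that starts at $g(x_0)$ or at a zero and crosses no zero. The segments starting at a point of angle $2\pi(k+1)$ cover an area of at most $\pi(k+1)r^2$. The total is at most $\pi r^2(1+2(2J-4))\le4\pi Jr^2$.
\end{proof}

The second lemma halves the measure of a superlevel set. Put $c_0=1/(2C_S)$.

\begin{lemma}\label{lem_half}
Let $(a,p)\in\Cl$ and $u\in D(\A)$, with $\|\A u\|+\|\chi_\omega u\|\le1$. Let $s\ge1$ and $c_0/M\le\theta\le|\Omega|$. If $|\{|u|>s\}|\le\theta$, then $|\{|u|>s'\}|\le\theta/2$ for
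\[
s'=s\,(M\kappa)^C\exp\big(CM\sqrt\kappa\,\theta^{1/4}\big).
\]
\end{lemma}

\begin{proof}
The function $u$ is continuous on $\overline\Omega$. Set $U=\{|u|>s\}$, $q=p\chi_U$ and $N=M\theta^{1/2}$, so that $c\le N\le CM$. Then
\begin{equation}\label{equ}
-\diver(a\nabla u)+qu=g,\qquad\text{where }g=\A u-p\chi_{\Omega\setminus U}u,\quad\|g\|\le CMs.
\end{equation}
For a square $Q$, we write $\tau Q$ for the concentric square dilated by $\tau$.

\medskip
{\bf Step 1: Cutting the domain.}
Take a dyadic Whitney decomposition of $\Omega$. Subdivide all its squares a fixed number of times, so that one of the resulting squares, $Q_0$, has its closure in $\omega$. Let $\varepsilon=\varepsilon(\Omega,\omega)>0$ be small. Call a dyadic square $Q\subset\Omega$ \emph{heavy} if
\[
M|Q|^{1/2}|U\cap Q|^{1/2}>\varepsilon\qquad\text{or}\qquad N|Q|>1.
\]
At most $\min\{4^i|\Omega|,\,4^{-i}N^2/\varepsilon^2\}$ squares of area $4^{-i}$ satisfy the first condition. At most $CN$ squares in total satisfy the second. Summing over $i$, there are at most $CN/\varepsilon$ heavy squares.

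Subdivide the heavy squares of the decomposition until none is left. Let $Q_1,\dots,Q_n$ be the final squares created in this way. Then $n\le CN/\varepsilon$ and $|Q_i|\ge c\varepsilon/M$.

Each closed square $\frac12Q_i$ contains a continuum $\Gamma_i$ that joins two opposite sides and on which $u$ is constant. To see this, fix $\tau>0$ and take a grid so fine that $u$ oscillates by less than $\tau$ on each cell. Color the vertices by the parity of $\lfloor u/\tau\rfloor$. The Hex theorem \cite{Ga} gives a path of one color joining two opposite sides. The integer $\lfloor u/\tau\rfloor$ is the same at all its vertices, so $u$ oscillates by at most $3\tau$ on it. A Hausdorff limit as $\tau\to0$ gives $\Gamma_i$.

Let $O$ be obtained from $\Omega$ by removing each $\Gamma_i$ together with the bounded components of its complement. Then $O$ is a domain, and it contains
\[
W=\Omega\setminus\bigcup_{i=1}^n\overline{\tfrac12Q_i}.
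\]
Let $v\in C_c^\infty(O)$, extended by zero. In one of the two coordinate directions, every segment crossing $\frac12Q_i$ contains a zero of $v$. Together with Poincar\'e's inequality, this gives $\int_{Q_i}v^2\le C|Q_i|\int_{Q_i}|\nabla v|^2$. For the other final squares we use Hardy's inequality in $\Omega$. Hence
\[
\sum_Q|Q|^{-1}\int_Qv^2\le C\int_O|\nabla v|^2,
\]
where the sum runs over all final squares and $C$ does not depend on $\varepsilon$. Moreover,
\[
\int_{U\cap Q}v^2\le|U\cap Q|^{1/2}\|v\|_{L^4(Q)}^2\le C|Q|^{1/2}|U\cap Q|^{1/2}\int_Q\big(|\nabla v|^2+|Q|^{-1}v^2\big).
\]
No final square is heavy. We can therefore fix $\varepsilon\le c_0$ so that
\begin{equation}\label{coer}
M\int_{U\cap O}v^2\le\frac18\int_O|\nabla v|^2,\qquad N\int_Ov^2\le C\int_O|\nabla v|^2,\qquad v\in H^1_0(O).
\end{equation}
The complement of $O$ has $J\le CN$ components.

\medskip
{\bf Step 2: Removing the potential and the source.}
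By \eqref{coer}, there are $\varphi\in1+H^1_0(O)$ and $\zeta\in H^1_0(O)$ with
\[
-\diver(a\nabla\varphi)+q\varphi=0,\qquad-\diver(a\nabla\zeta)+q\zeta=g\qquad\text{in }O.
\]
Both are continuous on $\overline O$. The energy estimate and \eqref{stamp} give
\begin{equation}\label{zeta}
\|\nabla\varphi\|_{L^2(O)}\le CM,\qquad\|\zeta\|_{H^1(O)}+\|\zeta\|_{L^\infty(O)}\le CM^2s.
\end{equation}
Testing with the negative part of $\varphi$ shows that $\varphi\ge0$. By Harnack's inequality, $\varphi>0$ on $\overline O$.

Each of the functions $\rho=\varphi$ and $\rho=1/\varphi$ satisfies $-\diver(a\nabla\rho)\le M\chi_U\rho$. Test this inequality with $(\rho^7-1)_+$ and put $v=(\rho^4-1)_+$. We obtain
\[
\frac7{16}\int_O|\nabla v|^2\le2M\int_{U\cap O}v^2+2M\theta.
\]
By \eqref{coer}, $\int_Ov^2\le CM\theta/N\le C$. Using \eqref{stamp} once more,
\begin{equation}\label{phi}
\int_O(\varphi^8+\varphi^{-8})\le C,\qquad\varphi+\varphi^{-1}\le CM.
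\end{equation}
Set
\[
h=\frac{u-\zeta}{\varphi},\qquad\gamma=\frac{a\varphi^2}{\sqrt\kappa},\qquad G=\max\{1,\gamma\}|\nabla h|.
\]
Then $\diver(\gamma\nabla h)=0$ in $O$. On $\partial O$ we have $h=u$, which is constant on each component. Thus Lemma \ref{lem_flat} applies. Since $1\le a\le\kappa$,
\begin{equation}\label{dist}
G^2\le\sqrt\kappa\,(\varphi^2+\varphi^{-2})\,\gamma|\nabla h|^2.
\end{equation}

\medskip
{\bf Step 3: Choice of the base point.}
Let $W_0=W\cap Q_0$, so that $|W_0|\ge\frac34|Q_0|$. Caccioppoli's inequality in $\omega$ gives $\|u\|_{H^1(Q_0)}\le C(M\kappa)^{1/2}$. With \eqref{zeta} and \eqref{phi}, this yields
\[
\int_{W_0}(|h|+G)\le(M\kappa)^Cs.
\]
Up to a null set, $W_0$ is a union of at most $CM$ equal squares, any two of which are joined by a chain of such squares with common edges. In one of them, $S$, choose $x_0$ so that $\int_SG(x)|x-x_0|^{-1}dx\le(M\kappa)^Cs$. This is possible by Fubini's theorem.

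Let $d$ be given by Lemma \ref{lem_flat} for this point. Integrating along rays from $x_0$ bounds the mean of $d$ over $S$ by $(M\kappa)^Cs$. Poincar\'e's inequality along the chains then gives $\int_{W_0}d\le(M\kappa)^Cs$. Hence there is $r_0=(M\kappa)^Cs$ such that
\begin{equation}\label{anchor}
\big|\{x\in W_0:\ d(x)\le r_0,\ |h(x)|\le r_0\}\big|\ge|Q_0|/2.
\end{equation}
In particular $|h(x_0)|\le2r_0$, and so $|h|\le d+2r_0$ in $O$.

\medskip
{\bf Step 4: A length--area estimate.}
For $H\ge1$, let $w=\min\{1,H^{-1}\log^+(d/r_0)\}$. Apply \eqref{flat} and \eqref{dist} on the layers $\{e^ir_0\le d<e^{i+1}r_0\}$ with $0\le i\le H$. This gives
\[
\int_O\frac{|\nabla w|^2}{\varphi^2+\varphi^{-2}}\le\frac{\sqrt\kappa}{H^2}\int_{\{r_0<d<e^Hr_0\}}\frac{\gamma|\nabla h|^2}{d^2}\le\frac{CN\sqrt\kappa}{H}.
\]
By \eqref{phi} and H\"older's inequality, $\|\nabla w\|_{L^{8/5}(O)}^2\le CN\sqrt\kappa/H$.

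Extend $w|_W$ to $\Omega$ by extending it from each ring $Q_i\setminus\frac12Q_i$ to $Q_i$. By scaling, this multiplies the $L^{8/5}$ norm of the gradient by at most an absolute constant. The extension vanishes on the set in \eqref{anchor}. The Sobolev--Poincar\'e inequality in $\Omega$ now gives
\begin{equation}\label{w}
\|w\|_{L^8(W)}^8+\|\nabla w\|_{L^{8/5}(W)}^8\le C\big(N\sqrt\kappa/H\big)^4.
\end{equation}

Call $Q_i$ \emph{bad} if $w$ takes the value $1$ on $\partial(\tau Q_i)$ for every $\tau\in(\frac12,1)$. In that case, for almost every $\tau$, the mean of $w$ on this curve plus the integral of $|\nabla w|$ along it is at least $1$. Integration in $\tau$ and H\"older's inequality give
\[
|Q_i|^{1/8}\le C\|w\|_{L^8(Q_i\cap W)}+C\|\nabla w\|_{L^{8/5}(Q_i\cap W)}.
\]
Let $B$ be the union of the bad squares and of $\{x\in W:w(x)=1\}$. Summing eighth powers and using \eqref{w}, we find $|B|\le C(N\sqrt\kappa/H)^4$. Choose
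\[
H=C_1N\sqrt\kappa\,\theta^{-1/4}=C_1M\sqrt\kappa\,\theta^{1/4},
\]
with $C_1=C_1(\Omega,\omega)$ so large that $H\ge1$ and $|B|\le\theta/2$.

\medskip
{\bf Step 5: Conclusion.}
At the points of $W$ where $w<1$, we have $d<e^Hr_0$. At those points,
\[
|u|\le|\zeta|+\varphi|h|\le s_1:=(M\kappa)^Cse^H.
\]
If $Q_i$ is not bad, this bound holds on the boundary of some square $V=\tau Q_i$ with $\frac12<\tau<1$. Since $Q_i$ is not heavy, \eqref{stamp} and \eqref{equ} give
\[
\max_{\overline V}|u|\le s_1+CMs+C_S\,\varepsilon\max_{\overline V}|u|.
\]
Here $C_S\varepsilon\le\frac12$. Therefore $|u|\le2(s_1+CMs)$ in $\Omega\setminus B$, which proves the lemma.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop_UC}]
By homogeneity, it suffices to bound $\|u\|$ when $\|\A u\|+\|\chi_\omega u\|\le1$. Start from $s=1$ and apply Lemma \ref{lem_half} with $\theta=2^{-i}|\Omega|$, $i=0,1,\dots$, as long as $\theta\ge c_0/M$. After at most $C\log M$ steps we reach a level $s_*$ such that $V=\{|u|>s_*\}$ has measure less than $c_0/M$. Moreover,
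\[
\log s_*\le C\log M\,\log(M\kappa)+CM\sqrt\kappa\sum_{i\ge0}2^{-i/4}\le CM\sqrt\kappa.
\]
On $V$, estimate \eqref{stamp} gives $\|u\|_\infty\le s_*+C+C_SM|V|\,\|u\|_\infty$. Since $C_SM|V|\le\frac12$, the last term is absorbed.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm_upper}]
If $\lambda\in[-M,1]$, then $(a,p-\lambda)\in\mathscr C_{\kappa,2M}$. So Proposition \ref{prop_UC} gives \eqref{hautus} with $\Theta=e^{CM\sqrt\kappa}$, and Lemma \ref{lem_TP}(1) completes the proof.
\end{proof}

\section{Construction of the high-contrast media}\label{sec_ex}

Write $\A_0=-\diver(a\nabla\,\cdot\,)$. Both lower bounds follow from the next result.

\begin{proposition}\label{prop_ex}
There are absolute positive constants $c,C_0,\kappa_1,\Lambda$ with the following property. Let $\kappa\ge\kappa_1$, let $Q\subset\Omega$ be an open square, and let $\lambda|Q|\ge\Lambda$. Put $\alpha=C_0/\sqrt\kappa$. Then there is $a_Q\in C^\infty(\R^2)$ with $1\le a_Q\le\kappa$ such that, whenever $1\le a\le\kappa$ in $\Omega$ and $a=a_Q$ in $Q$, some $u\in D(\A_0)$ satisfies $\|u\|=1$ and
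\begin{equation}\label{quasi}
\lambda^{-1}\|(\A_0-\lambda)u\|+\|u\|_{L^2(\Omega\setminus Q)}\le\exp\big(-c\sqrt\kappa\,(\lambda|Q|)^{1-\alpha}\big).
\end{equation}
\end{proposition}

The construction starts from a rational function with about $R^2$ poles, which vanishes at infinity to order about $R^2$. Each pole is replaced by a resonant inclusion. A change of variables enlarges the inclusions and multiplies the order of decay by $1/\alpha$.

\begin{proof}
In this proof all constants are absolute, and $X\asymp Y$ means $cY\le X\le CY$. We identify $\R^2$ with $\mathbb C$. Let $R\ge4$, and let $\alpha\in(0,\frac18)$ be small.

\medskip
{\bf Step 1: A rational function.}
Let $n_0$ be a large odd integer, and set
\[
Z=\{\ell\in\mathbb Z+i\mathbb Z:\ 0<|\ell|\le R\},\qquad P(z)=z^{n_0}\prod_{\ell\in Z}\Big(1-\frac z\ell\Big),\qquad F=\frac1P,
\]
\[
\nu(r)=n_0+\pi\min\{r,R\}^2,\qquad k(z)=\nu(|z|)/|z|.
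\]
The function $F$ is odd. We claim that, for $n_0$ large independently of $R$,
\begin{equation}\label{logder}
\Big|\frac{zP'(z)}{P(z)}-\nu(|z|)-\sum_{\ell\in Z,\ |z-\ell|<1/4}\frac z{z-\ell}\Big|\le\frac{\nu(|z|)}{100}.
\end{equation}
Indeed, the area integral of $(z-w)^{-1}$ over $\{|w|<R\}$ equals $\pi\min\{|z|,R\}^2/z$. Its integral over the unit square centered at $\ell$ is bounded, and it differs from $(z-\ell)^{-1}$ by $O(|z-\ell|^{-3})$ when $|z-\ell|\ge\frac14$. The union of these squares differs from the disc only inside $\{|w|\le1\}\cup\{||w|-R|\le1\}$. The total error is at most $C\log(2+|z|)$ for $|z|\le2R$, and at most $CR/|z|$ for $|z|\ge2R$. Thus the left side of \eqref{logder} is at most $C(1+t)\log(2+t)$, where $t=\min\{|z|,R\}$ and $C$ does not depend on $n_0$. The claim follows.

For $\ell\in Z$ we have $k(\ell)\ge2\sqrt{\pi n_0}$. Near $\ell$ we use the coordinate and the disc
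\[
\xi=\nu(|\ell|)\,\frac{z-\ell}{\ell},\qquad D_\ell=\{|\xi|<5\}.
\]
For $|\xi|\le6$, both $z/\ell$ and $\nu(|z|)/\nu(|\ell|)$ equal $1+O(1/n_0)$. For $|z-\ell|<\frac14$, the latter ratio is $1+O(n_0^{-1/2})$. By \eqref{logder}, we can now fix $n_0$ so that $\{|\xi|\le6\}\subset B(\ell,\frac14)$ and
\begin{align}
&\frac{d}{d\xi}\log P=\frac1\xi+1+e_\ell(\xi),\qquad|e_\ell|\le\frac1{50}\quad\text{for }|\xi|\le6,\label{local}\\
&\big|zP'/P-\nu(|z|)\big|\le\nu(|z|)/4\qquad\text{outside }\textstyle\bigcup_\ell D_\ell.\label{outer}
\end{align}
Here $e_\ell$ is holomorphic. From now on $k(\ell)\asymp|\ell|$.

By Rouch\'e's theorem, $1+\xi(1+e_\ell)$ has exactly one zero $\xi^*$ in $\{|\xi|<6\}$, and $|\xi^*+1|\le\frac1{40}$. By the maximum and minimum principles, its modulus is comparable to $|\xi-\xi^*|$ in this disc.

Define $\Phi=|F||\xi|/5$ in each $D_\ell$, and $\Phi=|F|$ elsewhere. This function is positive and locally Lipschitz in $\mathbb C\setminus\{0\}$. By \eqref{local}, it varies by a bounded factor on each $D_\ell$, as does $k$. From \eqref{logder}--\eqref{outer} we get, with $r=|z|$,
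\begin{equation}\label{decay}
r\,\partial_r\log\Phi\le-\tfrac34\nu(r),
\end{equation}
\begin{equation}\label{grad}
|F'|\asymp k\Phi\ \text{ outside }\textstyle\bigcup_\ell D_\ell,\qquad|F'|\asymp k\Phi\,|\xi-\xi^*|\,|\xi|^{-2}\ \text{ in }D_\ell.
\end{equation}

At the pole $\ell=0$ we put $\xi=z$. Near each pole,
\[
F=b_\ell\,\xi^{-m}(1+\rho_\ell(\xi)),\qquad\rho_\ell(0)=0,\qquad|\rho_\ell'|\le C\quad\text{for }|\xi|\le\tfrac14.
\]
Here $m=1$ for $\ell\in Z$, while $m=n_0$ and $b_0=1$ at the origin. The bound on $\rho_\ell'$ follows from \eqref{local}, and at the origin from \eqref{logder} on $|z|=\frac12$.

Let $\beta$ be a smooth nondecreasing function equal to $0$ on $[0,2]$ and to $1$ on $[3,\infty)$. Define $\widetilde F$ by replacing $\rho_\ell$ with $\beta(|\xi|/\delta)\rho_\ell$ near each pole. For $|\xi|\le4\delta$, the differential of $\widetilde F$ differs from that of $b_\ell\xi^{-m}$ by a relative error $O(\delta)$. Call the discs $\{|\xi|<\delta\}$ the \emph{cores}. Outside the cores, set
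\[
v=\re\widetilde F,\qquad j_0=(\partial_2\im\widetilde F,\,-\partial_1\im\widetilde F).
\]
The function $v$ is odd, $\diver j_0=0$, and $j_0=\nabla v$ wherever $\widetilde F$ is holomorphic. We fix $\delta\le\frac1{20}$ so small that, outside the cores,
\begin{equation}\label{j0}
|j_0-\nabla v|\le\tfrac18|\nabla v|,\qquad|\nabla v|\asymp|F'|,\qquad|v|\le C\Phi.
\end{equation}

\medskip
{\bf Step 2: A change of variables.}
Let $\Psi_1$ be the identity outside the discs $B(\ell,\frac14)$, $\ell\in Z$. In those discs, let
\[
\Psi_1(z)=\ell+(z-\ell)\big(4\max\{|z-\ell|,1/k(\ell)\}\big)^{\alpha-1}.
\]
This map preserves each disc. Its distortion, meaning the ratio of its singular values, is at most $1/\alpha$. On $\{|\xi|\le1\}$ it is a dilation with Jacobian $(k(\ell)/4)^{2-2\alpha}\asymp|\ell|^{2-2\alpha}$. The Jacobian is smaller in the rest of the disc.

With $t=|z|_\infty=\max\{|\re z|,|\im z|\}$, let $\Psi_2(z)=H(t)z/t$, where
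\[
H(t)^2=\int_0^t2s\,\big(1+\lfloor s+\tfrac12\rfloor\big)^{2\alpha}ds\quad\text{for }t\le2R,\qquad H(t)=H_0\Big(\frac t{2R}\Big)^\alpha\quad\text{for }t\ge2R.
\]
Here $H_0=H(2R)\asymp R^{1+\alpha}$. We have
\[
D\Psi_2=\frac Ht\Big(I+\Big(\frac{tH'}H-1\Big)\frac zt\otimes\nabla t\Big),\qquad\det D\Psi_2=\frac{HH'}t.
\]
For $t<2R$, the quotient $tH'/H$ lies in $[1,C]$, so the distortion is bounded. In that region the Jacobian equals $(1+\lfloor t+\frac12\rfloor)^{2\alpha}$, which is constant on each disc $B(\ell,\frac14)$, including $\ell=0$. For $t>2R$, the distortion is at most $C/\alpha$ and the Jacobian is $\alpha H^2/t^2$.

Thus $\Psi=\Psi_2\circ\Psi_1$ is an odd, locally bi-Lipschitz homeomorphism. Its distortion is at most $C/\alpha$ everywhere, and at most $C$ on the cores. Define the even function
\[
\varrho=\alpha\det D\Psi\quad\text{where }|\Psi|_\infty<4H_0,\qquad\varrho=0\quad\text{elsewhere}.
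\]
We have $k\ge c(1+|z|)$ for $t\le2R$ and $k\ge\pi R^2/|z|$ for $t\ge2R$. The Jacobians computed above therefore give
\begin{equation}\label{rho}
0\le\varrho\le C\alpha k^2.
\end{equation}
On the core at $\ell$, the quantity $\varrho_\ell=\varrho\,|dz/d\xi|^2$ is constant, and $\varrho_\ell\asymp\alpha$.

\medskip
{\bf Step 3: Filling the cores.}
Let $J_m$ be the Bessel function of order $m$. Between the first positive zero of $J_m'$ and the first positive zero of $J_m$, the function $-\tau J_m(\tau)/J_m'(\tau)$ takes every positive value. Choose $\tau$ in this interval so that the value is $\varrho_\ell\delta^2/m$. In the core at $\ell$, set
\[
v=\delta^{-m}\,\frac{J_m(\tau|\xi|/\delta)}{J_m(\tau)}\,\re\big(b_\ell e^{-im\arg\xi}\big),\qquad a_\ell=\frac{\varrho_\ell\delta^2}{\tau^2}\asymp\alpha,\qquad j_0=a_\ell\nabla v.
\]
Then $-\diver j_0=\varrho v$ in the core. The function $v$ is continuous across $|\xi|=\delta$. So is the normal component of $j_0$, because $a_\ell\tau J_m'(\tau)/J_m(\tau)=-m$. Consequently, in the whole plane,
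\begin{equation}\label{divj0}
-\diver j_0=\varrho v+g,
\end{equation}
where $g=-\varrho v$ outside the cores and $g=0$ in the cores.

\medskip
{\bf Step 4: Correcting the flux.}
We construct a field $X$ such that
\begin{equation}\label{X}
\diver X=g\ \text{ in }\mathbb C,\qquad X=0\ \text{ in the cores},\qquad|X|\le C\alpha|\nabla v|.
\end{equation}
The function $g$ is bounded, odd and compactly supported. By \eqref{j0} and \eqref{rho}, $|g|\le C\alpha k^2\Phi$. Start from
\[
X_0(re^{i\vartheta})=-\frac{e^{i\vartheta}}r\int_r^\infty g(se^{i\vartheta})\,s\,ds,
\]
which has divergence $g$ in $\mathbb C\setminus\{0\}$. By \eqref{decay} and $r\nu'\le2\nu$, we have $-\partial_r(\nu\Phi)\ge\nu^2\Phi/(2r)$. Hence $|X_0|\le C\alpha k\Phi$.

We modify $X_0$ near each point $z_*$ that is a pole or a critical point of $F$. Let $r_*$ be the length corresponding to $\delta$ in the local coordinate $\xi$. The discs $B(z_*,4r_*)$ are disjoint. In such a disc, set
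\[
Y(z_*+re^{i\vartheta})=\frac{e^{i\vartheta}}r\int_0^rg(z_*+se^{i\vartheta})\,s\,ds.
\]
Then $\diver Y=g$. If $z_*$ is a pole, $Y$ vanishes in the core and $|Y|\le C\alpha k\Phi$. If $z_*$ is a critical point, $|Y|\le C\alpha k\Phi|\xi-\xi^*|$.

In the annulus $r_*<|z-z_*|<4r_*$, the field $X_0-Y$ is divergence free and has zero flux through the circles. For $z_*\ne0$, this is because it is divergence free in the whole disc. For $z_*=0$, the flux equals $-\int g$, which vanishes since $g$ is odd. Therefore $X_0-Y=\nabla^\perp\zeta$ in the annulus, where $\zeta$ can be chosen with $|\nabla\zeta|+|\zeta|/r_*\le C\alpha k\Phi$. Define
\[
X=Y+\nabla^\perp\big(\beta(|z-z_*|/r_*)\,\zeta\big)\quad\text{in }B(z_*,4r_*),
\]
and $X=X_0$ outside these discs. Then $|X|\le C\alpha k\Phi$ everywhere, and $X=Y$ in $B(z_*,2r_*)$. In view of \eqref{grad} and \eqref{j0}, this proves \eqref{X}.

Put $j=j_0+X$. By \eqref{divj0}, $-\diver j=\varrho v$. If $\alpha$ is small, then $|j-\nabla v|\le\frac14|\nabla v|$ outside the cores. At almost every such point there is a unique symmetric traceless matrix sending $\nabla v$ to $j-\nabla v$, and its norm is at most $\frac14$. Thus $j=B\nabla v$, where $B$ is measurable and symmetric, $\frac34I\le B\le\frac54I$ outside the cores, and $B=a_\ell I$ in the core at $\ell$.

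\medskip
{\bf Step 5: A localized approximate eigenfunction.}
In the square $\{|x|_\infty<4H_0\}$, define
\[
u_0=v\circ\Psi^{-1},\qquad\widehat A=\frac{D\Psi\,B\,D\Psi^{T}}{\det D\Psi}\circ\Psi^{-1}.
\]
Then $-\diver(\widehat A\nabla u_0)=\alpha u_0$. The bounds on $B$ and on the distortion give $c_1\alpha I\le\widehat A\le C\alpha^{-1}I$. Set $\lambda_0=2/c_1$ and $A=\lambda_0\widehat A/\alpha$. For an absolute constant $C_0$,
\[
-\diver(A\nabla u_0)=\lambda_0u_0,\qquad2I\le A\le\frac{C_0^2}{2\alpha^2}I.
\]
We now take $\alpha=C_0/\sqrt\kappa$, and we extend $A$ by $2I$ outside the square.

In $\{\delta<|z|<2\delta\}$ the map $\Psi$ is the identity and $v=\re z^{-n_0}$. So the $L^2$ norm of $u_0$ over this annulus is at least $c$. On the other hand, $|\Psi(z)|_\infty\ge2H_0$ implies $|z|\ge2^{1/\alpha}R$. Since $\Phi\le C$ on $|z|=\frac14$, estimate \eqref{decay} gives
\[
|u_0|\le C\exp\Big(-\frac{3\pi\log2}{4}\,\frac{R^2}\alpha\Big)\le Ce^{-R^2/\alpha}\qquad\text{for }2H_0\le|x|_\infty<4H_0.
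\]

Call a nonzero, compactly supported $u\in H^1(\R^2)$ an \emph{$\eta$-quasimode} of $(A,\lambda)$ if
\[
\Big|\int\big(A\nabla u\cdot\nabla\phi-\lambda u\phi\big)\Big|\le\eta\,\lambda^{1/2}\|u\|_{L^2}\Big(\int|\nabla\phi|^2+\lambda\phi^2\Big)^{1/2}\qquad\text{for all }\phi\in H^1(\R^2).
\]
This notion is invariant under rigid motions, and under dilations with the corresponding scaling of $\lambda$.

Let $\chi$ be a cutoff equal to $1$ for $|x|_\infty\le\frac52H_0$ and to $0$ for $|x|_\infty\ge3H_0$, with $|\nabla\chi|\le C$. For $u_1=\chi u_0$,
\[
\int\big(A\nabla u_1\cdot\nabla\phi-\lambda_0u_1\phi\big)=\int\big(u_0A\nabla\chi\cdot\nabla\phi-\phi A\nabla u_0\cdot\nabla\chi\big).
\]
By Caccioppoli's inequality, the right side is at most $C\alpha^{-4}R^2e^{-R^2/\alpha}\|\phi\|_{H^1}$ in modulus. Put $\eta=e^{-R^2/(2\alpha)}$. If $\alpha$ is below an absolute constant, $u_1$ is therefore an $\eta/12$-quasimode of $(A,\lambda_0)$.

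Take $R=c_2(\lambda|Q|)^{(1-\alpha)/2}$ with $c_2$ small. Then $R\ge4$ if $\Lambda$ is large, and $8H_0(\lambda_0/\lambda)^{1/2}\le|Q|^{1/2}$. After a dilation and a rigid motion, we may thus assume that $u_1$ is an $\eta/12$-quasimode of $(A,\lambda)$ with compact support in $Q$. For this choice of $R$, the number $\eta$ has the form of the right side of \eqref{quasi}.

\medskip
{\bf Step 6: Passing to a scalar coefficient.}
Let $a_n$ be given by Lemma \ref{lem_MS} in $Q$. Let $v_n\in H^1_0(Q)$ solve $\diver(a_n\nabla v_n)=\diver(A\nabla u_1)$. Then $v_n\to u_1$ in $L^2(Q)$. By Caccioppoli's inequality, $v_n\to0$ in $H^1_{\rm loc}(Q\setminus\operatorname{supp}u_1)$.

Choose $\chi_1\in C_c^\infty(Q)$ equal to $1$ near $\operatorname{supp}u_1$. Then $\diver(a_n\nabla(\chi_1v_n))\to\diver(A\nabla u_1)$ in $H^{-1}(\R^2)$. For some large $n$, the normalized function $u_2=\chi_1v_n/\|\chi_1v_n\|$ is therefore an $\eta/6$-quasimode of $(a_n,\lambda)$. Set $a_Q=a_n$.

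Let $a$ be as in the statement, and define $\zeta\in H^1_0(\Omega)$ by $(\A_0+\lambda)\zeta=(\A_0-\lambda)u_2$. Testing with $\zeta$ gives $\|\zeta\|\le\eta/6$. Also $(\A_0-\lambda)(u_2-\zeta)=2\lambda\zeta$. Hence $u=(u_2-\zeta)/\|u_2-\zeta\|$ belongs to $D(\A_0)$ and satisfies \eqref{quasi}.
\end{proof}

For the rest of this section, fix a square $Q\subset\Omega\setminus\overline\omega$ with $|Q|\le1$. We take $\kappa_0$ so large that $\alpha<\frac18$. For this square, the right side of \eqref{quasi} is at most $\exp(-c_3\sqrt\kappa\,\lambda^{1-\alpha})$, where $c_3=c_3(\Omega,\omega)$.

\begin{proof}[\bf Proof of Theorem \ref{thm_lower}]
Apply Proposition \ref{prop_ex} with $\lambda=M-2$ and $a=a_Q$. For large $M$, we get $\|u\|=1$ and
\[
\|(\A_0-\lambda)u\|+\|\chi_\omega u\|\le\varepsilon:=\tfrac12\exp\big(-c\sqrt\kappa\,M^{1-\alpha}\big).
\]
We use potentials $p=-\lambda-\tau$, where $\tau\in[0,2]$ and $\lambda+\tau$ is not an eigenvalue of $\A_0$.

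First choose $\tau\le\varepsilon$. Then $\sigma(a,p)\le2\varepsilon$. Condition \eqref{hautus} holds by Proposition \ref{prop_UC}, so Lemma \ref{lem_TP}(2) gives $\mu\le2\varepsilon$.

Next choose $\tau\in[1,2]$, $y_0=u$ and $y_d=0$. By \eqref{TP}, $\|y(t)\|+\|f(t)\|\le2K$. The function $\phi(t)=(y(t),u)$ thus satisfies $|\phi'-\tau\phi|\le2K\varepsilon$. It follows that $1=\phi(0)\le2Ke^{-T}+2K\varepsilon$. Letting $T\to\infty$, we obtain $K\ge1/(2\varepsilon)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm_cost}]
Suppose that $\|u\|=1$ and $\lambda^{-1}\|(\A_0-\lambda)u\|+\|\chi_\omega u\|\le\eta$. Duhamel's formula gives $\|e^{-t\A_0}u-e^{-\lambda t}u\|\le\eta$ for all $t\ge0$. By the duality between control and observation,
\[
\mathcal C(a,T)\ge\frac{\|e^{-T\A_0}u\|}{\|\chi_\omega e^{-t\A_0}u\|_{L^2(\Omega\times(0,T))}}\ge\frac{e^{-\lambda T}-\eta}{2\eta\sqrt T}.
\]
Since $e^x\ge4\sqrt x$ for $x\ge2$, we conclude that
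\begin{equation}\label{cost}
\mathcal C(a,T)\ge e^{\lambda T}\qquad\text{if }\ \lambda\ge1,\quad\lambda T\ge2,\quad\eta\le e^{-3\lambda T}.
\end{equation}

(1) Let $X=c_3\sqrt\kappa/(3T)$, and assume that $X\ge2$. Take $\lambda=X^{1/\alpha}$, so that $c_3\sqrt\kappa\,\lambda^{1-\alpha}=3\lambda T$. For large $\kappa$ we have $\lambda|Q|\ge\Lambda$ and
\[
\lambda T=\tfrac13c_3\sqrt\kappa\,X^{1/\alpha-1}\ge X^{1/(2\alpha)}\ge2.
\]
Proposition \ref{prop_ex} and \eqref{cost} give $\mathcal C(a_Q,T)\ge\exp\big(X^{\sqrt\kappa/(2C_0)}\big)$. This proves the first statement.

(2) Choose disjoint squares $Q_i\subset Q$ with $|Q_i|=ci^{-4}$, and set $\lambda_i=2^i$. For all large $i$, let $a$ be equal in $Q_i$ to the coefficient given by Proposition \ref{prop_ex} for $Q_i$ and $\lambda_i$. Let $a=1$ elsewhere. For large $i$, the corresponding right side of \eqref{quasi} is at most $\eta_i=\exp(-3\lambda_i^{1-2\alpha})$.

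Given a small $T$, choose $i$ with $\lambda_i\le T^{-1/(2\alpha)}<2\lambda_i$. Then $\eta_i\le e^{-3\lambda_iT}$ and $\lambda_iT\ge\frac12T^{1-1/(2\alpha)}\ge T^{-1/(4\alpha)}$. The second statement follows from \eqref{cost}.
\end{proof}

\section{Further comments and open problems}\label{sec_open}

In planar media of high contrast, the turnpike property degenerates far more slowly than null controllability. We close with the limits of our analysis.

\begin{enumerate}
\item The rate $\mu$ is determined in both parameters only for large $M$ and $\kappa$ with $\kappa\ge\log^2M$. We do not claim optimality in $M$ at fixed contrast.

\item For the constant $K$, only the order of $\log K$ in $\kappa$ is determined. As $\kappa\to\infty$, our bounds place the optimal value of $\kappa^{-1/2}\log K$ between $cM$ and $CM^2$.

\item Does $\kappa^{-1/2}\log(1/\mu_*(\kappa,M))$ converge as $\kappa\to\infty$? The examples suggest that a limit would reflect how many resonant inclusions fit in $\Omega\setminus\overline\omega$ and how they are separated from $\omega$.

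\item Theorem \ref{thm_cost} gives only lower bounds. We prove no matching upper bound for the controllability cost, and Theorem \ref{thm_upper} does not need one.

\item A drift term, which \cite{HZ} allows, is not covered by Theorem \ref{thm_upper}. With a drift the Hautus test involves complex eigenvalues, while the cuts in Lemma \ref{lem_half} follow the level sets of a real function. The lower bounds remain valid for any class that contains the zero drift.
\end{enumerate}

\appendix
\section{Proofs of technical results}

\subsection{Proof of Lemma \ref{lem_MS}}\label{app_MS}
For fixed ellipticity bounds, $H$-convergence is local and metrizable, and it is implied by convergence almost everywhere \cite[Chapter 1]{All}. Averaging $A$ over small squares, we may therefore assume that $A$ is constant. Let $\lambda_-\le\lambda_+$ be its eigenvalues. The two numbers
\[
a_\pm=\lambda_+\pm\sqrt{\lambda_+^2-\lambda_+\lambda_-}
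\]
have arithmetic mean $\lambda_+$ and harmonic mean $\lambda_-$. They lie in $[\lambda_-/2,2\lambda_+]\subset[1,\kappa]$. Alternate them in layers of equal thickness, orthogonal to an eigenvector for $\lambda_-$. By the lamination formula, these coefficients $H$-converge to $A$ as the thickness tends to zero. Mollification and a diagonal argument finish the proof. \qed

\subsection{Proof of Lemma \ref{lem_TP}}\label{app_TP}
Write $\sigma=\sigma(a,p)$. By \eqref{hautus}, $\sigma\ge1/(2\Theta)$. The self-adjoint operator $\mathcal S=\A^2+\chi_\omega$ has compact resolvent, and its lowest eigenvalue is $\sigma^2$.

\medskip
{\bf Step 1: Stabilization.}
Let $\lambda_1,\dots,\lambda_d\in[-M,1]$ be the eigenvalues of $\A$ not exceeding $1$, and let $E$ be the span of their eigenfunctions. Comparison with the Dirichlet Laplacian gives $d\le CM$. For $v_0\in E$, put $v_i=(\A-\lambda_i)v_{i-1}$, so that $v_d=0$. Iterating \eqref{hautus},
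\[
\|v_0\|\le\Theta^d\sum_{i<d}\|\chi_\omega v_i\|.
\]
The function $\phi(t)=\chi_\omega e^{-t\A}v_0$ solves $\prod_{i\le d}(\partial_t+\lambda_i)\phi=0$. Interpolation of the intermediate derivatives gives $\|\phi\|_{H^d(0,1;L^2)}\le C_M\|\phi\|_{L^2(0,1;L^2)}$. Since $\chi_\omega v_i=\pm\prod_{l\le i}(\partial_t+\lambda_l)\phi(0)$, we get
\[
\|v_0\|\le C_M\Theta^d\|\phi\|_{L^2(0,1;L^2)}.
\]
By duality, for each $z_0\in L^2(\Omega)$ there is a control $g$, supported in the time interval $(0,1)$, such that the solution of $z_t+\A z=\chi_\omega g$, $z(0)=z_0$, has $z(1)\perp E$. With $\Gamma=C_M\Theta^d\ge1$, it can be chosen so that
\begin{equation}\label{stab}
\|g\|_{L^2(0,1;L^2)}\le\Gamma\|z_0\|,\qquad\|z(t)\|\le\Gamma e^{-t}\|z_0\|\quad\text{for }t\ge0.
\end{equation}

\medskip
{\bf Step 2: The optimality systems.}
By the Lax--Milgram theorem, there is $\overline\psi\in D(\A)$ with
\[
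(\A\overline\psi,\A\phi)+(\chi_\omega\overline\psi,\phi)=-(y_d,\A\phi)\qquad\text{for all }\phi\in D(\A).
\]
The pair $\overline y=y_d+\A\overline\psi$, $\overline f=-\chi_\omega\overline\psi$ is admissible for \eqref{stat}. It is the minimizer, because $(\overline y-y_d,\overline f)$ is orthogonal to all admissible pairs. Taking $\phi=\overline\psi$ gives $\|\overline y\|\le2\|y_d\|$ and $\|\overline\psi\|\le2\Theta\|y_d\|$.

For \eqref{evol} we have $f=-\chi_\omega\psi$, where $-\psi_t+\A\psi=y-y_d$ and $\psi(T)=0$. The differences $m=y-\overline y$ and $n=\psi-\overline\psi$ solve
\begin{equation}\label{mn}
m_t+\A m=-\chi_\omega n,\qquad-n_t+\A n=m.
\end{equation}
For any solution of \eqref{mn}, put $\mathcal I=\int_0^T(\|m\|^2+\|\chi_\omega n\|^2)\,dt$. Then
\begin{equation}\label{energy}
\frac d{dt}(m,n)=-\|m\|^2-\|\chi_\omega n\|^2,\qquad\|m(t)\|^2\le\|m(0)\|^2+(2M+1)\mathcal I.
\end{equation}
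Pairing $n$ with the trajectories in \eqref{stab} gives $\|n(0)\|\le2\Gamma(\|n(T)\|+\mathcal I^{1/2})$. Let $D=\|m(0)\|+\|n(T)\|$. Integrating the identity in \eqref{energy}, we get $\mathcal I\le C_M\Gamma D(D+\mathcal I^{1/2})$. Hence
\[
\|n(0)\|\le C_M\Gamma^2D,\qquad D\le4\Theta\big(\|y_0\|+\|y_d\|\big).
\]

\medskip
{\bf Step 3: Proof of (1).}
Let $(e_i)$ be an orthonormal basis with $\mathcal Se_i=\sigma_i^2e_i$ and $\sigma_i\ge\sigma$. By \eqref{mn}, the functions $n_i=(n,e_i)$ satisfy $n_i''=\sigma_i^2n_i$. Therefore $|n_i(t)|\le e^{-\sigma t}|n_i(0)|+e^{-\sigma(T-t)}|n_i(T)|$, and
\begin{equation}\label{ndecay}
\|n(t)\|\le e^{-\sigma t}\|n(0)\|+e^{-\sigma(T-t)}\|n(T)\|.
\end{equation}
This bounds $f-\overline f=-\chi_\omega n$.

For $t\ge1$ and $\beta\in C_c^\infty(t-1,t)$, the identity in \eqref{energy} gives $\int\beta^2\|m\|^2\le4\int(\beta')^2\|n\|^2$. So $\|m(s)\|\le C\max_{[t-1,t]}\|n\|$ for some $s\in(t-1,t)$. Duhamel's formula then yields $\|m(t)\|\le C_M\max_{[t-1,t]}\|n\|$. For $t\le1$, the same formula gives $\|m(t)\|\le C_M(\|m(0)\|+\max_{[0,1]}\|n\|)$. Together with \eqref{ndecay} and Step 2, this proves \eqref{TP} with $\mu=1/(2\Theta)$ and $K=C_M\Theta^{2d+1}$.

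\medskip
{\bf Step 4: Proof of (2).}
Let $\mathcal Se=\sigma^2e$ with $\|e\|=1$. Take $y_0=(\A+\sigma)e$ and $y_d=0$. If $y_0$ were zero, we would have $\A e=-\sigma e$ and $\chi_\omega e=0$, contradicting \eqref{hautus}. Thus $y_0\ne0$.

The pair $e^{-\sigma t}(y_0,e)$ solves \eqref{mn}. Subtracting it from the optimal state and adjoint, we obtain a solution $(m,n)$ of \eqref{mn} with $m(0)=0$ and $\|n(T)\|=e^{-\sigma T}$. By \eqref{energy}, $\mathcal I\le C_M\mathcal I^{1/2}e^{-\sigma T}$, and so $\sup_t\|m(t)\|\le C_Me^{-\sigma T}$. Letting $T\to\infty$ in \eqref{TP} with $t$ fixed, we find $e^{-\sigma t}\le Ke^{-\mu t}$ for all $t>0$. Hence $\mu\le\sigma$. \qed

\end{document}
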